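\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DF}{\mathrm{DF}}

\title{The Cost of Forbidding Double Traversals:\\
Exact Ratios for Three Blocks and for Nine or More Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Picker routing asks for a shortest closed walk through given item locations in
a warehouse. In rectangular layouts with one or two blocks and at least two
non-empty aisles, some optimal route traverses no subaisle twice. With more
blocks this can fail, and we study the worst-case ratio between the best route
without double traversals and the optimum. We assume equally spaced aisles, a
depot on the front cross-aisle and at least two non-empty aisles. For three
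blocks, the ratio is exactly $6/5$ if the blocks have equal length and exactly
$4/3$ if their lengths are arbitrary. For $K\ge 9$ blocks it is exactly
$(\lceil K/4\rceil+1)/2$ in both settings. For $4\le K\le 8$ it is at most $2$,
and its exact value remains open. The growth with $K$ is a parity effect: the
ratio never exceeds $8/3$ when the number of aisles is even, but grows linearly
in $K$ for every fixed odd number of aisles greater than one.
\end{abstract}

\section{Introduction}

An order picker leaves a depot, collects a list of items and returns, and the
aim is to make this route as short as possible. Exact methods for rectangular
warehouses assemble the route from six configurations per subaisle
\cite{ratliff,roodbergen,pansart,goeke}, one of which traverses the whole
subaisle twice. Revenant et al.~\cite{revenant} showed that this configuration
can be dropped in single-block layouts. Dunn et al.\ showed that it is never
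needed to connect cross-aisle travel \cite{connecting}, and then that it is not
needed in the first or last block if at least two aisles are non-empty
\cite{boundary}. Under that condition it can be dropped from two-block layouts
as well, which speeds up dynamic programming \cite{modified}.

Larger layouts behave differently. Revenant et al.~\cite[Fig.~10]{revenant} give
instances with five and seven blocks in which a double traversal is necessary,
and Dunn et al.~\cite{boundary} ask for a characterization of the necessary
double traversals when there are three or more blocks. To our knowledge, no
earlier work determines how much these traversals can save. If the saving were
always negligible, the five remaining configurations would serve almost as well
in every layout as they do in two blocks.

In this paper, we show that the saving can be an arbitrarily large factor. We
consider equally spaced aisles, a depot on the front cross-aisle and at least
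two non-empty aisles. For three blocks, the worst-case ratio between the
restricted and unrestricted optima is $6/5$ with equal block lengths and $4/3$
with arbitrary ones (Theorem~\ref{thm:three}). For $K\ge9$ blocks it is
$(\lceil K/4\rceil+1)/2$ (Theorem~\ref{thm:many}). For four to eight blocks we
obtain only bounds. Finally, for a fixed number of aisles, the ratio is bounded
over all $K$ if and only if that number is even (Theorem~\ref{thm:parity}).

The lower bounds apply to every algorithm or formulation that omits the double
traversal. The upper bounds are guarantees for any method that optimizes over
the other five configurations. Large ratios occur only when some blocks are
short compared with the distance between aisles (Corollary~\ref{cor:long}).

\section{Prerequisites}

A warehouse has vertical aisles $1,\dots,m$, with consecutive aisles at
distance $1$, and horizontal cross-aisles $0,\dots,K$, which we call
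\emph{levels}. Aisle $i$ and level $j$ meet at the intersection $(i,j)$.
\emph{Gap} $g$ lies between aisles $g$ and $g+1$. Block $j$ lies between levels
$j-1$ and $j$ and consists of $m$ subaisles of the same positive length. Items
lie strictly inside subaisles, and the depot is an intersection on level $0$.
An aisle is non-empty if it contains an item or the depot. Throughout, at least
two aisles are non-empty.

The vertices of the warehouse graph are the intersections and the items. As in
\cite{ratliff}, a \emph{tour} is a connected multiset of edges that covers the
items and the depot and gives every vertex even degree. We write $h$ for its
number of horizontal edges and $v$ for its vertical length, so its length is
$h+v$.

Two copies of an edge of multiplicity at least three can be deleted. We do this
for vertical edges whenever possible, but leave horizontal edges unreduced.
Multiplicities along a subaisle have the same parity, so each subaisle is
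\emph{single} (all multiplicities are $1$), \emph{double} (all are $2$) or
\emph{open} (some edge is unused). In an open subaisle the tour consists of at
most two doubled paths, called \emph{stubs}, each hanging from a visited end.
A \emph{run} is a connected component of the graph formed by the visited
intersections and the single and double subaisles. It may be just one
intersection. Since a tour crosses every cut an even number of times:
\begin{itemize}
\item each block contains an even number of single subaisles;
\item each gap between visited aisles carries a positive even number of edges;
\item each run meets a positive even number of horizontal edges.
\end{itemize}

A tour is \emph{double-free} if it has no double subaisle. Let $\OPT$ and $\DF$
be the minimum lengths of a tour and of a double-free tour. Let $\rho(m,K)$ be
the supremum of $\DF/\OPT$ over all instances with $m$ aisles and $K$ blocks,
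and let $\rho(K)=\sup_m\rho(m,K)$. We write $\rho_=(m,K)$ and $\rho_=(K)$ for
the same suprema over layouts whose blocks all have equal length. In this
notation the known results read as follows.

\begin{thm}[Revenant et al.~\cite{revenant}; Dunn et al.~\cite{boundary}]
$\rho(1)=\rho(2)=1$.
\end{thm}

We use the transformation of \cite{connecting}, which we call a \emph{slide}.
A \emph{link} of block $j$ is a horizontal edge of the tour on level $j-1$ or
$j$, counted with multiplicity. Suppose that a double subaisle of block $j$ is
joined by a link to a neighboring subaisle. Delete that link and one copy of the
double subaisle. Add one copy of the neighboring subaisle and a link in the same
gap on the other level of the block. Degrees stay even and the four corners stay
connected, so the result is a tour that is no longer. The double subaisle
becomes single. Its neighbor becomes double if it was single, and single
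otherwise.

A \emph{band} of block $j$ is a maximal sequence of consecutive subaisles of the
block such that every gap between them has a link. A band is \emph{defective}
if each of these gaps has exactly one link, one subaisle is double, and all
others are single. The double of a defective band can be slid to any of its
aisles. The next lemma combines slides with the deletion of redundant doubles
used in \cite{revenant,connecting}.

\begin{lem}\label{lem:band}
Any band can be cleared of doubles or made defective without lengthening the
tour, changing a subaisle outside the band, or changing the number of links of
its block in any gap. In particular, a band with at least two links in some gap
can be cleared.
\end{lem}

\begin{proof}
While the band contains a double and another subaisle that is not single, choose
such a pair with only singles between them and slide the double to the other
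subaisle. Both become single, and the subaisles between them are single again.
Eventually there is no double, or there is one double and all other subaisles
are single.

In the latter case, suppose that some gap has at least two links. Slide the
double to an aisle bordering that gap. If all links of the gap lie on one level,
slide once across it. The ends of the double are now joined by two links and a
single subaisle, so both copies of one of its edges can be deleted.
\end{proof}

We also need a form of the result of \cite{boundary} that creates no new double
in the middle block.

\begin{lem}\label{lem:boundary}
If $K=3$ and a tour has no double in block $2$, then some double-free tour is no
longer.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:band} to the bands of block $1$, and consider a defective
one. If it had only one aisle, parity would force the subaisle above it to be
open, giving a run without horizontal edges. It therefore has two distinct end
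aisles. Slide the double to an end aisle $i$ for which $(i,0)$ is not the depot.
This intersection meets at most one horizontal edge, and hence none by parity.
Delete the doubled vertical edge at $(i,0)$. Then treat block $3$ in the same
way.
\end{proof}

\section{Main Results}

From now on $K\ge3$ and $q=\lceil K/4\rceil$.

\subsection{Three blocks}

\begin{thm}[Exact ratios for three blocks]\label{thm:three}
With equally spaced aisles, a front depot and at least two non-empty aisles,
$\rho(3)=4/3$ and $\rho_=(3)=6/5$. Moreover, $\rho(K)\ge4/3$ and
$\rho_=(K)\ge6/5$ for every $K\ge3$.
\end{thm}

\begin{figure}[t]
\centering
\begin{tikzpicture}[dbl/.style={thick,double,double distance=2pt}]
\draw[gray!40] (0,0) grid (2,3);
\draw[very thick] (0,0) rectangle (2,2);
\draw[dbl] (1,2)--(1,0.8) (0,2)--(0,2.2) (2,2)--(2,2.2);
\foreach \x/\y in {2/0.2,1/0.8,0/2.2,2/2.2}
  \draw[fill=white] (\x,\y) circle (2pt);
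\foreach \x in {0,1,2}
  \foreach \y in {1.2,1.4,1.6,1.8}
    \draw[fill=white] (\x,\y) circle (2pt);
\fill (-0.1,-0.1) rectangle (0.1,0.1);
\node at (1,-0.8) {(a)};
\begin{scope}[xshift=5cm]
\draw[gray!40,ystep=0.5] (0,0) grid (1,3);
\draw[dbl] (0,0)--(0,3);
\draw[very thick] (1,0)--(1,3);
\node at (0,-0.3) {$i$}; \node at (1,-0.3) {$i'$};
\node at (-0.35,0) {$s$}; \node at (-0.35,3) {$t$};
\draw[->,thick] (1.6,1.5)--(2.4,1.5);
\node at (2,-0.8) {(b)};
\end{scope}
\begin{scope}[xshift=8cm]
\draw[gray!40,ystep=0.5] (0,0) grid (1,3);
\draw[dbl] (0,0)--(0,0.35) (0,1)--(0,0.65) (1,1)--(1,1.35)
           (1,2)--(1,1.65) (0,2)--(0,2.35) (0,3)--(0,2.65);
\draw[very thick] (1,0)--(1,1)--(0,1)--(0,2)--(1,2)--(1,3);
\node at (0,-0.3) {$i$}; \node at (1,-0.3) {$i'$};
\end{scope}
\end{tikzpicture}
\caption{(a) The instance of Theorem~\ref{thm:three} and a tour with one double
traversal. Circles are items and the square is the depot. (b) The replacement
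in Lemma~\ref{lem:weave}, shown for six blocks.}
\label{fig:main}
\end{figure}

\begin{proof}[Proof of the lower bounds]
Take three aisles. Give block $2$ length $b$ and every other block length $1$,
and let $\varepsilon>0$ be small. Put the depot at $(1,0)$. Place items at
height $\varepsilon$ in aisle $3$, at height $1-\varepsilon$ in aisle $2$, and at
distance $\varepsilon$ above level $2$ in aisles $1$ and $3$. Add items that
divide each subaisle of block $2$ into edges of length at most $\varepsilon$.
The tour in Fig.~\ref{fig:main}(a) gives $\OPT\le6+4b+6\varepsilon$.

A double-free tour crosses blocks $1$ and $2$, so each has two single subaisles
and one open subaisle. An open subaisle has only one unused edge, so block $2$
contributes at least $4b-2\varepsilon$. We claim that block $1$ and the
horizontal edges together contribute at least $8-2\varepsilon$.

This is clear if $h\ge6$. Otherwise each gap is crossed exactly twice, so aisles
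$1$ and $3$ contain one run each, and both runs reach level $2$ or higher. The
run in aisle $1$ contains the depot. The open subaisle of block $1$ is therefore
in aisle $2$ or $3$.

If it is in aisle $3$, then $(3,0)$ is not visited, and the item at height
$\varepsilon$ needs a stub of total length $2-2\varepsilon$. If it is in aisle
$2$, both outer runs start on level $0$. All four horizontal edges meet ends of
these runs, so none lies on level $1$. By parity both subaisles at $(2,1)$ are
open, and so $(2,1)$ is not visited. The item at height $1-\varepsilon$ then
needs a stub of total length $2-2\varepsilon$. This proves the claim.

Thus $\DF\ge8+4b-4\varepsilon$. Letting $\varepsilon\to0$ gives the lower bound
$(8+4b)/(6+4b)$, which equals $6/5$ for $b=1$ and tends to $4/3$ as $b\to0$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $K=3$, take an optimal tour, and discard the aisles that it does not visit.
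In this proof, bands and links are those of block $2$.

Suppose that a double forms a band by itself. Its run meets a horizontal edge on
level $0$ or $3$, and the subaisle leading to that edge is double by parity.
Sliding that subaisle moves the edge to level $1$ or $2$. This enlarges the band,
removes no link and changes no subaisle of block $2$. After repeating this step
and applying Lemma~\ref{lem:band}, we have an optimal tour $T$ in which every
double of block $2$ lies in a defective band with at least two aisles. The
quantities $h$ and $v$ refer to $T$.

By Lemma~\ref{lem:boundary}, the loss $\Delta=\DF-\OPT$ is at most the cost of
clearing the defective bands. We may assume that there is one. Then $m\ge3$,
since otherwise block $2$ would contain exactly one single subaisle.

\paragraph{Step 1: $\Delta\le h/2$.}
Every defective band contains or borders both an odd-numbered gap and an
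even-numbered gap. Choose the smaller of these two classes of gaps. Add two
parallel links in each gap of that class that lies in or borders a defective
band. This costs at most $m-1\le h/2$, and Lemma~\ref{lem:band} now clears every
band.

\paragraph{Step 2: $\Delta\le v$.}
A \emph{lift} replaces an edge on level $0$ by the path formed by the two
adjacent subaisles of block $1$ and an edge on level $1$. Lifts from level $3$
to level $2$ are symmetric. A lift adds one link, changes no subaisle of block
$2$, and costs at most twice the length of the block that it crosses.

An \emph{arc} is a maximal sequence of consecutive gaps with odd multiplicity on
level $0$, or such a sequence on level $3$. At each end of an arc there is a
single subaisle of the adjacent block, and distinct arcs give distinct
subaisles. It therefore suffices to clear all bands with at most one lift from
each arc of $T$. Note that a gap has an odd number of links if and only if it
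lies on exactly one arc.

Let $B$ be the leftmost defective band and $r$ its last aisle. Gap $r-1$ lies on
exactly one arc $X$. If $X$ also contains gap $r$, which has no link, then that
gap lies on a second arc $Y$, which starts at aisle $r$. We proceed as follows.
\begin{enumerate}
\item[(i)] If $Y$ does not exist, or $X$ ends no later than $Y$, lift from $X$ in
gap $r-1$ and clear $B$ by Lemma~\ref{lem:band}.
\item[(ii)] If $Y$ ends before $X$, lift from $Y$ in gap $r$. This merges $B$ with
the next band. Apply Lemma~\ref{lem:band} to the merged band.
\end{enumerate}
Let $e\ge r$ be the last aisle of the arc used. We claim that if a defective
band remains, with last aisle $r'$, then $r'-1\ge e$.

First, $r'\ge r+2$. This could fail only in case (ii), with aisle $r+1$ a band by
itself before the lift. Its middle subaisle was then not double. Nor was it
single: $X$ contained gaps $r$ and $r+1$, and no link met aisle $r+1$, so parity
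excludes this. It was therefore open, and the slides in Lemma~\ref{lem:band}
cleared the merged band. Next, gaps $r,\dots,e-1$ lay on two arcs before the lift
and so had an even number of links. Gap $r'-1\ge r+1$ has exactly one link and
was not affected by the lift. The claim follows.

Repeat the procedure. By the claim, all later lifts take place to the right of
aisle $e$. A lift alters only the arc that it uses, so every lift uses an intact
arc of $T$, and no arc is used twice. This proves $\Delta\le v$. Together with
Step 1 it gives $3\Delta\le h+v$, and hence $\rho(3)\le4/3$.

\paragraph{Step 3: equal blocks.}
Let all blocks have length $L$, and put $\mu=\min\{1,L\}$. We show that
$5\Delta\le\OPT$. A defective band can be cleared at cost at most $2\mu$, by two
parallel links or by a lift in one of its gaps. Two defective bands with no aisle
between them can be cleared together at cost $2$, by two parallel links in the
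gap that separates them. The aisles of a defective band contain at least five
traversals of subaisles. Three are in block $2$, and each end aisle has a single
subaisle in block $1$ or $3$ because it meets exactly one link.

Scan the defective bands from left to right, pairing an unpaired band with the
next whenever no aisle lies between them. Call each pair and each unpaired band
a cluster. Assign to a cluster the vertical length in its aisles. Also assign to
it two edges in every gap from its first aisle to the first aisle of the next
cluster, or to its own last aisle if it is the last cluster. Its surplus is the
assigned length minus five times the cost of clearing it. Since
$5\min\{2,4L\}\le5+10L$, we have the following bounds.
\begin{center}
\begin{tabular}{lccc}
cluster & assigned length at least & cost at most & surplus at least\\ \hline
pair, not last & $8+10L$ & $\min\{2,4L\}$ & $3$\\
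pair, last & $6+10L$ & $\min\{2,4L\}$ & $1$\\
unpaired, not last & $6+5L$ & $2\mu$ & $\mu$\\
unpaired, last & $2+5L$ & $2\mu$ & $-3\mu$
\end{tabular}
\end{center}
The total surplus is nonnegative unless there are $k\le3$ defective bands, all
unpaired. In that case $\Delta\le2k\mu$ and $m\ge3k-1$. The total number of
traversals is even, so $\OPT\ge4+6L$ for $k=1$ and $\OPT\ge14+16L$ for $k=3$.
For $k=2$ and $m\ge6$ we have $\OPT\ge10+10L$. Each of these bounds is at least
$10k\mu$.

There remains $k=2$ and $m=5$, with bands on aisles $\{1,2\}$ and $\{4,5\}$ and
$\OPT\ge8+10L$. Slide the doubles to aisles $2$ and $4$, delete one copy of
each, and join these aisles along both level $1$ and level $2$. This clears both
bands at cost at most $4-2L$. Hence
\[
\Delta\le\min\{4L,\,4-2L\}\le\tfrac23(4L)+\tfrac13(4-2L)
=\tfrac43+2L\le\tfrac15\OPT. \qedhere
\]
\end{proof}

\subsection{Any number of blocks}

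The lower bound uses warehouses with an item in every subaisle, as does the
five-block example of \cite{revenant}. We show that such instances force many
horizontal edges.

\begin{lem}\label{lem:lower}
Let $m\ge3$ be odd. If every subaisle contains an item, then every double-free
tour has $h\ge m-1+2q$. Consequently,
$\rho_=(m,K)\ge\frac12+\frac{q}{m-1}$.
\end{lem}

\begin{proof}
Let $R$ be the number of runs. Each run meets at least two horizontal edges, so
$R\le h$. Every aisle contains a run, and every open subaisle has a visited end.
Thus at most two open subaisles separate consecutive runs of an aisle, and an
open subaisle below its first run or above its last run lies in block $1$ or
$K$. Blocks $2,\dots,K-1$ therefore contain at most $2(R-m)$ open subaisles.
Each of these blocks contains at least one, since $m$ is odd and the number of
singles is even. It follows that $K-2\le2(h-m)$, that is, $h-(m-1)\ge K/2$. The
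left side is even, so it is at least $2q$.

If all blocks have length $\varepsilon$, doubling level $0$ and every aisle gives
$\OPT\le2(m-1)+2mK\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

The next lemma removes doubles at the same rate of two horizontal edges per four
blocks (Fig.~\ref{fig:main}(b)).

\begin{lem}\label{lem:weave}
Let $i,i'$ be adjacent aisles and let $s<t$ be levels. Suppose that between
these levels all subaisles of $i$ are double and all those of $i'$ are single,
and that no horizontal edge meets either aisle strictly between $s$ and $t$.
Suppose also that the tour joins $(i,s)$ to $(i,t)$ without using these doubles.
Then the doubles can be removed by a change confined to this strip that adds
$2\lfloor(t-s+1)/4\rfloor$ horizontal edges, creates no double and does not
increase the vertical length.
\end{lem}

\begin{proof}
Put $z=\lfloor(t-s+1)/4\rfloor$. Then $2z+1\le t-s\le4z+2$, so the blocks between
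$s$ and $t$ can be divided into $2z+1$ consecutive parts of one or two blocks.
Delete the vertical edges of the strip. Insert a path from $(i',s)$ to $(i',t)$
that uses aisle $i'$ in the odd-numbered parts and aisle $i$ in the
even-numbered parts. It has $2z$ horizontal edges, and the resulting graph is
connected with even degrees.

Both aisles are visited on every level that bounds a part. Each unused subaisle
of the strip therefore has a visited end, from which a stub collects its items.
Each block of the strip now has one single subaisle and at most one stub, in
place of three traversals.
\end{proof}

We now cover a tour by rectangles joined along a spanning tree. This is in the
spirit of tree doubling and of spanning-tree coverage of grids \cite{gabriely}.

Let $T$ be a tour, and let $\sigma$ be the total length of its stubs. Cover the
aisles visited by $T$ with disjoint consecutive \emph{groups}, each visited by
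$T$. Every group is a pair of adjacent aisles, except that the first and last
may be singletons. We require each singleton to be next to a pair that is next
to no other singleton. For each group, choose disjoint intervals of levels,
called \emph{boxes}, such that every run of the group lies within a box and every
box contains a run. Let $N$ be the number of boxes and $\Lambda$ the sum of
their heights. For a singleton $S$, let $k_S\ge1$ count the pairs consisting of a
box of $S$ and a box of the neighboring group that share a level.

\begin{lem}\label{lem:boxes}
With the sum taken over the singletons,
\[
\DF\le\sigma+2\Lambda+4N-2+\sum_S(2q-2k_S).
\]
\end{lem}

\begin{proof}
For each box of a pair, take the boundary of the rectangle spanned by the box and
the two aisles. For a singleton, do the same using its aisle and the adjacent
aisle of the neighboring pair. A box with only one level gives a doubled
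horizontal edge. These rectangles contain all runs of $T$ and have total length
$2\Lambda+2N$.

Call two boxes adjacent if they belong to neighboring groups and share a level.
This graph is connected because $T$ is. The adjacencies between a singleton and
its neighbor form a forest, since in any collection of their boxes, one with the
lowest top level is adjacent to at most one other. The forests of different
singletons are disjoint. Extend them to a spanning tree.

For a forest edge, the two rectangles already touch. For each of the other
$N-1-\sum_Sk_S$ tree edges, join the two rectangles by a doubled horizontal edge.
Finally, keep the stubs of $T$ in the subaisles that lie on no rectangle. The
result is a tour of length at most $\sigma+2\Lambda+4N-2-2\sum_Sk_S$.

Its only doubles occur where a rectangle of a singleton shares part of a side
with a rectangle of the neighboring pair. For a fixed singleton, these overlaps
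occupy disjoint intervals of levels $[s,t]$. Apply Lemma~\ref{lem:weave} to them
from bottom to top. No horizontal edge meets the two aisles strictly inside an
overlap. Moreover, one of the two rectangles begins on level $s$. It has not yet
been altered, so the rest of its boundary joins the ends of the overlap. The
hypotheses of Lemma~\ref{lem:weave} therefore hold. Since
$\sum(t-s+1)\le K+1$, the added length is at most
$2\lfloor(K+1)/4\rfloor\le2q$ per singleton.
\end{proof}

\begin{thm}[Exact ratio for nine or more blocks]\label{thm:many}
With equally spaced aisles, a front depot and at least two non-empty aisles,
every $K\ge3$ satisfies
\[
\frac{q+1}{2}\le\rho_=(K)\le\rho(K)\le\max\Bigl\{2,\frac{q+1}{2}\Bigr\}.
\]
In particular, $\rho_=(K)=\rho(K)=(\lceil K/4\rceil+1)/2$ for all $K\ge9$.
\end{thm}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower} with $m=3$. For the upper bound, let $T$
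be an optimal tour, and number the aisles that it visits $1,\dots,n$. Let $t$ be
its highest level and $H$ the height of that level. Then $v\ge2H+\sigma$. We may
assume $t\ge1$, since otherwise $T$ is double-free. We show that $\DF\le2\OPT$
if $n\in\{2,4\}$, and that otherwise
\begin{equation}\label{eq:main}
\DF\le2\OPT+2q-6.
\end{equation}
In the latter case $\OPT\ge4$, so \eqref{eq:main} gives a ratio of at most $2$
for $q\le3$ and at most $2+(2q-6)/4=(q+1)/2$ for $q\ge3$.

\paragraph{Case 1: $n\in\{2,4\}$.}
Pair the aisles and give each pair the box $[0,t]$. Lemma~\ref{lem:boxes} gives
$\DF\le\sigma+nH+2(n-1)\le2v+h$.

\paragraph{Case 2: $n=3$.}
By symmetry, assume that the depot is not in aisle $3$. Put
$t'=\min\{t,K-1\}$. Take the rectangle on aisles $1,2$ between levels $0$ and
$t$, and the rectangle on aisles $2,3$ between levels $1$ and $t'$. In aisle
$3$, serve block $1$ by a stub from level $1$ and, if $t=K$, serve block $K$ by
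a stub from level $K-1$. If $t<K$, keep the stubs of $T$ above level $t$.

This tour has four horizontal edges and vertical length at most
$4H+\sigma\le2v$. If $t'>1$, Lemma~\ref{lem:weave} removes its doubles with at
most $2\lfloor(K-1)/4\rfloor=2q-2$ further horizontal edges. Hence
$\DF\le2v+2q+2$, which gives \eqref{eq:main} because $h\ge4$.

\paragraph{Case 3: $n\ge5$.}
We average over two groupings, as in the shifting method \cite{hochbaum}. One
separates the aisles at all odd-numbered gaps, and the other at all
even-numbered gaps. Both have at least three groups and satisfy the requirement
on singletons. Each of aisles $1$ and $n$ is a singleton in exactly one of them.

Fix a grouping, with $s'$ singletons and with $h'$ edges of $T$ between
different groups. In each group, form the boxes by merging the level intervals
of runs whenever they share a level. Remove the stubs from $T$, and cut an Euler
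circuit of the remainder at the edges between groups. This gives a cyclic
sequence of $h'\ge4$ \emph{visits}. Each visit lies within one box and each box
contains a visit, so $N\le h'$.

Suppose that $k_S=1$ for a singleton $S$. The visits just before and just after
a visit to $S$ are distinct, and they lie in the same box of the neighboring
pair. This lowers the bound on $N$ by one, and the bound in
Lemma~\ref{lem:boxes} by four. Different singletons have different neighbors, so
these savings add. If instead $k_S\ge2$, then $2q-2k_S\le2q-4$. In both cases a
singleton contributes at most $2q-4$. Since $\Lambda\le v-\sigma$,
\[
\DF\le2v+4h'-2+s'(2q-4).
\]
Over the two groupings, the values of $h'$ sum to $h$ and those of $s'$ sum to
$2$. Averaging gives \eqref{eq:main}.
\end{proof}

The only term in Lemma~\ref{lem:boxes} that involves $q$ comes from the
singletons. With an even number of aisles they can be avoided.

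\begin{thm}[Parity of the number of aisles]\label{thm:parity}
Assume equally spaced aisles, a front depot and at least two non-empty aisles,
and let $K\ge3$. If $m$ is even, then $\rho(m,K)\le8/3$. If $m\ge3$ is odd, then
\[
\frac12+\frac{q}{m-1}\le\rho_=(m,K)\le\rho(m,K)\le\frac83+\frac{q-1}{m-1}.
\]
\end{thm}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. Let an optimal tour visit $n$ aisles.
We show that $\DF\le\frac83\OPT$, with an additional term $2q-2$ only when $n=m$
is odd. This suffices, because $\OPT\ge2(m-1)$ when $n=m$.

Cases 1 and 2 above cover $n\in\{2,4\}$ and $n=m=3$. If $n=3<m$, add a
neighboring aisle and use the construction of Case 1, which gives
$\DF\le2v+6\le2\OPT$.

Now let $n\ge5$. If $n$ is odd and less than $m$, add a neighboring aisle. Pair
the aisles from left to right. There are at least three groups, and there is a
singleton only if $n=m$ is odd. In each group, form the boxes by merging runs
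whose height ranges are within distance $2$ of each other.

Divide the tour into visits as in Case 3. A visit is \emph{passing} if it leaves
its group on the side opposite to its entry, and \emph{turning} otherwise. With
at least three groups there is a passing visit. Start there and follow the
circuit, marking for the current group all real numbers within distance $1$ of
the current height. Each box ends up with a marked interval whose length is its
height plus $2$, and these intervals are disjoint within a group. The total
marked length is thus $\Lambda+2N$.

Consider a visit with vertical length $d$ and total length $\lambda$, including
its exit edge. Charge to it the length newly marked during its vertical moves,
which is at most $d$, and the length newly marked on entry to the next visit,
which is at most $2$. A passing visit has $\lambda\ge d+2$, so it is charged at
most $\lambda$. A turning visit has $\lambda\ge d+1$. Unless it is the last
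visit, the circuit next re-enters the preceding group within distance $d$ of the
height at which it left. The charge is then at most
\[
d+\min\{2,d\}\le\tfrac43(d+1)\le\tfrac43\lambda .
\]
The last visit pays for the initial entry and is charged at most
$d+2\le\lambda+1$. Summing gives $\Lambda+2N\le\frac43(\OPT-\sigma)+1$.
Lemma~\ref{lem:boxes} now yields $\DF\le\frac83\OPT$, plus at most $2q-2$ if
there is a singleton.
\end{proof}

In particular, adding one empty aisle to a warehouse with an odd number of
aisles makes the ratio bounded. The instances of Lemma~\ref{lem:lower} have very
short blocks, and a last consequence of Lemma~\ref{lem:band} shows that large
ratios require this.

\begin{cor}\label{cor:long}
If every block is at least $L$ times as long as the distance between consecutive
aisles, then $\DF\le(1+1/L)\,\OPT$.
\end{cor}

\begin{proof}
An optimal tour has at most $\OPT/(2L)$ doubles. Treat one block at a time: add
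two parallel links next to each of its doubles and apply Lemma~\ref{lem:band}.
The subaisles of the other blocks do not change, so the total cost is at most
$\OPT/L$.
\end{proof}

\section{Conclusion}

We have measured how far the elimination of double traversals extends beyond two
blocks, for equally spaced aisles, a front depot and at least two non-empty
aisles. A third block raises the worst-case ratio from $1$ to $6/5$, or to $4/3$
if block lengths may differ. From nine blocks on, the ratio is
$(\lceil K/4\rceil+1)/2$, so the five remaining configurations give no constant
guarantee over all layouts. They do give one when the number of aisles is even.

We have not determined the ratio for four to eight blocks, where our bounds are
$4/3\le\rho(4)\le2$ and $3/2\le\rho(K)\le2$ for $5\le K\le8$. The best constant
for an even number of aisles also remains open.

\section*{Declarations}

\paragraph{Data availability}
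No data or computations are used in the proofs.

\end{document}
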